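\documentclass[11pt]{amsart}
\usepackage{amssymb,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem*{remark}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Short proofs for coupling-based $f$-divergence diagnostics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weight harmonization, due to Corenflos and Dau, runs Markov chains in coupled pairs and averages the importance weights of two chains whenever they meet.
Its main guarantee is that the weights give asymptotic upper bounds on $f$-divergences between the target and the law of the chain, and that these bounds tend to zero with time.
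We give a short, self-contained proof of this guarantee and of its quantitative forms.
The key observation is that the total weights of the pairs obey a closed averaging recursion.
This yields a Lyapunov function that contracts in a single step, and both almost sure convergence and the exponential rate follow from it in a few lines.
The results for a large number of chains come from one mean and variance computation.
No conclusion is weakened, the rate improves, and several hypotheses become unnecessary.
In particular, the upper bound holds for every $f$-divergence, including the reverse Kullback--Leibler divergence.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Couplings and convergence diagnostics}
A Markov chain Monte Carlo (MCMC) algorithm approximates a target distribution $\pi$ by iterating a $\pi$-invariant kernel $K$ from an initial distribution $\mu_0$.
The user must then decide whether $\mu_t=\mu_0K^t$ is close enough to $\pi$.
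One may compare chosen statistics across several runs \citep{gelman}, but this does not bound a distance between the two laws.
Couplings can do so.
This use goes back to \citet{johnson}, and the lagged chains of \citet{jacob} led \citet{biswas} to computable bounds in total variation and Wasserstein distance.

\citet{cd}, abbreviated CD below, extended the reach of couplings to $f$-divergences.
They give each of $2N$ chains an importance weight and run the chains in pairs.
Partners that meet average their weights, and the pairs that have met exchange partners at random.
The diagnostic is the $f$-divergence of the normalized weights from the uniform ones.
\citet{phan} have since proposed a version with larger groups of chains.
For the guarantees of the pairwise algorithm, we know of no proofs other than the original ones.

The main result of CD is that this diagnostic is valid.
As summarized in their Section~3.4, it has three parts:
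\begin{enumerate}
\item[(i)] as $N\to\infty$, the weighted chains approximate $\pi$;
\item[(ii)] as $N\to\infty$, the diagnostic bounds $D_f(\pi\|\mu_t)$ from above;
\item[(iii)] as $t\to\infty$, the weights become uniform and the diagnostic tends to zero.
\end{enumerate}
They also give an error bound for (ii) and an exponential rate for (iii).
The longest proof is that of (iii).
It shows that each of the $N^2$ possible pairs is formed infinitely often, using a Borel--Cantelli argument based on L\'evy's upward theorem, and then proves and applies a convergence theorem for infinite products of orthogonal projections.
The rate comes from a separate computation over two time steps.

\subsection{Contributions}
We derive (i)--(iii) and both quantitative forms from two short lemmas.

The main simplification concerns (iii).
We follow the total weight of each pair.
A meeting leaves this total unchanged, and an exchange of partners replaces it by the average of two totals.
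Thus meetings reduce the spread of the weights, and exchanges reduce the spread of the totals.
The sum of the two spreads contracts in one step (Lemma~\ref{lem:contraction}).
The exponential rate is then immediate, and almost sure convergence needs only tightness.

For (i) and (ii), we use the fact that the weights never affect the motion of the chains.
The initial weights can therefore be truncated within a given run, and a variance bound for bounded functions suffices (Lemma~\ref{lem:moments}).
The table matches each theorem in the main text of CD with its counterpart here.

\begin{center}
\small
\begin{tabular}{lll}
\hline
In CD & Here & Difference in the statement\\
\hline
Theorem 2.3 & Proposition~\ref{prop:criterion} & none of substance\\
Theorem 4.3 & Theorem~\ref{thm:consistency} & integrability replaces the moment conditions\\
Corollaries 4.4, 4.5 & Theorem~\ref{thm:upper} & every $f$, with no boundedness or regularity condition\\
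Theorem 4.8 & Theorem~\ref{thm:finite} & same constant, $f$ need not be differentiable\\
Theorem 4.10 & Theorem~\ref{thm:as} & ergodicity and finite coupling times are not assumed\\
Theorem 4.11 & Theorem~\ref{thm:rate} & faster rate\\
\hline
\end{tabular}
\end{center}

Several ingredients are borrowed.
The inequality~\eqref{eq:line} and the identity~\eqref{eq:conserve} are those of CD, and the former also underlies the variational representation of $f$-divergences \citep[see, e.g.,][]{nguyen}.
The proof of CD Theorem~2.3 is already a direct application of~\eqref{eq:line}, and we repeat it only for completeness.
Sums of squares are the standard potential for averaging dynamics \citep{ghosh,boyd,aldous}.
Pair totals occur inside the two-step computation of CD, as do the elementary identities and probability bounds used in Lemma~\ref{lem:contraction}.
What we add is the pathwise recursion~\eqref{eq:recursion} and the Lyapunov function built on it.
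Truncation is the classical route to the weak law of large numbers.
Leaving one draw out of the normalizing sum, as we do for Theorem~\ref{thm:finite}, is a known device for the bias of self-normalized importance sampling \citep[on this bias, see][]{skare,deligiannidis}.

Sections~\ref{sec:weights} and~\ref{sec:algorithm} recall the diagnostic and the algorithm.
Section~\ref{sec:theory} states the results and Section~\ref{sec:discussion} discusses them.
The proofs follow the references, and use no result of CD.

\subsection{Notation and standing assumptions}
The state space $\mathcal X$ is Polish and all functions are measurable.
We write $\mu(\varphi)=\int\varphi\,\dd\mu$ and $K\varphi(x)=\int\varphi(y)K(x,\dd y)$, and $\|\cdot\|$ is the Euclidean norm.
The target is $\pi=\gamma/Z$ with $0<Z<\infty$, and $\pi K=\pi$.
The kernel $\bar K$ is a coupling of $K$ with itself, meaning that $(X',Y')\sim\bar K(x,y,\cdot)$ has marginals $K(x,\cdot)$ and $K(y,\cdot)$.
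Its meeting probability is $p(x,y)=\Prob(X'=Y')$.

As in CD (their Assumption~3), $\mu_0$ and $\pi$ are mutually absolutely continuous throughout.
So are $\mu_t=\mu_0K^t$ and $\pi=\pi K^t$, and we take $\psi_t=\dd\pi/\dd\mu_t$ with values in $(0,\infty)$.

\section{Importance weights and divergences}\label{sec:weights}

\subsection{\texorpdfstring{$f$}{f}-divergences}
Throughout, $f:(0,\infty)\to\mathbb R$ is convex with $f(1)=0$.
Its right derivative $f'$ is finite and nondecreasing, and $f(v)\ge f(r)+f'(r)(v-r)$ for all $r,v>0$.
For $\mu$ equivalent to $\pi$ with $\psi=\dd\pi/\dd\mu$, and for positive weights $W^1,\dots,W^M$ summing to one, set
\[
D_f(\pi\|\mu)=\mu\{f(\psi)\}\in[0,\infty],
\qquad
\hat D=\frac1M\sum_{m=1}^M f(MW^m).
\]

\subsection{A lower bound on the diagnostic}
Attach the weights to points $X^1,\dots,X^M$, and take any function $r:\mathcal X\to(0,\infty)$.
Bounding $f(MW^m)$ below by the supporting line at $r(X^m)$ gives
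\begin{equation}\label{eq:line}
\hat D\ \ge\ \frac1M\sum_{m=1}^M\{f(r)-rf'(r)\}(X^m)+\sum_{m=1}^M W^m f'(r(X^m)).
\end{equation}
The choice $r=\psi$ gives the general criterion of CD.

\begin{proposition}\label{prop:criterion}
For each $M$, let the points and weights be random.
Suppose that $f(\psi)$ and $\psi f'(\psi)$ are $\mu$-integrable, that their unweighted averages over $X^1,\dots,X^M$ converge in probability to their $\mu$-integrals, and that $\sum_mW^mf'(\psi(X^m))\to\pi\{f'(\psi)\}$ in probability.
Then $\Prob\{\hat D\le D_f(\pi\|\mu)-\varepsilon\}\to0$ as $M\to\infty$, for every $\varepsilon>0$.
\end{proposition}

\section{The harmonization algorithm}\label{sec:algorithm}

\subsection{Averaging weights and exchanging partners}
Let $M=2N$.
The pairing at time $t$ is described by a permutation $A_t$ of $\{1,\dots,N\}$: pair $n$ consists of chain $n$ and chain $n'=N+A_t^n$.

\begin{algo}[\citealp{cd}]\label{alg}
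Draw $X_0^1,\dots,X_0^M$ independently from $\mu_0$, and set $w_0^m=(\dd\gamma/\dd\mu_0)(X_0^m)=Z\psi_0(X_0^m)$ and $A_0^n=n$.
Pass from time $t$ to time $t+1$ as follows.
\begin{enumerate}
\item \emph{Move.} Independently for each pair, draw $(X_{t+1}^n,X_{t+1}^{n'})\sim\bar K(X_t^n,X_t^{n'},\cdot)$. Let $C_{t+1}=\{n:X_{t+1}^n=X_{t+1}^{n'}\}$.
\item \emph{Average.} For $n\in C_{t+1}$, set $w_{t+1}^n=w_{t+1}^{n'}=(w_t^n+w_t^{n'})/2$. Keep the other weights.
\item \emph{Exchange.} If $|C_{t+1}|\ge2$, draw a uniform permutation $\sigma$ of $C_{t+1}$, or optionally a uniform derangement, and let it fix the other indices. Otherwise let $\sigma$ be the identity. Set $A_{t+1}^n=A_t^{\sigma(n)}$.
\end{enumerate}
\end{algo}

All results below hold for both options in the third step.
Let $\F_t$ be generated by the chains and pairings up to time $t$, including $A_t$.
The normalized weights are $W_t^m=w_t^m/\sum_iw_t^i$, where the denominator does not depend on $t$.
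The diagnostic is $\hat D_t=M^{-1}\sum_mf(MW_t^m)$.

\subsection{Changing the initial weights}
The first and third steps do not involve the weights.
Given $g:\mathcal X\to[0,\infty)$, we may thus start from the values $g_0^m=g(X_0^m)$ and average them at the same meetings.
Call the resulting values $g_t^m$, and put
\[
\Gamma_t(g,\varphi)=\frac1M\sum_{m=1}^M g_t^m\varphi(X_t^m).
\]
For $\varphi\ge0$, this is nondecreasing in both $g$ and $\varphi$.
The choice $g=1$ gives the unweighted average, while
\begin{equation}\label{eq:special}
\frac1M\sum_{m=1}^Mw_t^m\varphi(X_t^m)=Z\,\Gamma_t(\psi_0,\varphi),
\qquad
\sum_{m=1}^MW_t^m\varphi(X_t^m)=\frac{\Gamma_t(\psi_0,\varphi)}{\Gamma_0(\psi_0,1)}.
\end{equation}

\section{Theoretical results}\label{sec:theory}

\subsection{Consistency as the number of chains grows}
Our first lemma gives the mean of $\Gamma_t$ in general, and bounds its variance in the bounded case.

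\begin{lemma}[Mean and variance]\label{lem:moments}
For $g,\varphi\ge0$,
\[
\E[\Gamma_t(g,\varphi)\mid\F_0]=\Gamma_0(g,K^t\varphi),
\qquad\text{so that}\qquad
\E\,\Gamma_t(g,\varphi)=\mu_0(gK^t\varphi).
\]
If moreover $g,\varphi\le k$, then $\Var\Gamma_t(g,\varphi)\le(t+1)k^4/N$.
\end{lemma}

The mean does not depend on $N$, so neither does the expected cost of truncating $g$ and $\varphi$.
This gives a law of large numbers.

\begin{theorem}[Consistency]\label{thm:consistency}
Fix $t$ and let $N\to\infty$.
If $\pi(|\varphi|)<\infty$, then, in probability,
\[
\frac1M\sum_{m=1}^Mw_t^m\varphi(X_t^m)\to\gamma(\varphi),
\qquad
\sum_{m=1}^MW_t^m\varphi(X_t^m)\to\pi(\varphi).
\]
If $\mu_t(|\varphi|)<\infty$, then $M^{-1}\sum_m\varphi(X_t^m)\to\mu_t(\varphi)$ in probability.
\end{theorem}

CD Theorem~4.3 gives the first two limits when $\pi(\psi_0^2)$ and $\pi(\varphi^4)$ are finite.

\subsection{Upper bounds for every divergence}
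We apply~\eqref{eq:line} with $r$ equal to $\psi_t$ clipped to a compact subinterval of $(0,\infty)$.
Only bounded functions then appear, and no integrability condition has to be checked.

\begin{theorem}[Asymptotic upper bound]\label{thm:upper}
For every $f$, every $t$ and every real $a<D_f(\pi\|\mu_t)$, we have $\Prob(\hat D_t\le a)\to0$ as $N\to\infty$.
\end{theorem}

\begin{remark}
Taking $a=D_f(\pi\|\mu_t)-\varepsilon$ recovers CD Corollaries~4.4 and~4.5.
The theorem also covers $f=-\log$, which those corollaries leave out.
When the divergence is infinite, it says that $\hat D_t\to\infty$ in probability.
\end{remark}

\subsection{The expected diagnostic for finitely many chains}
Taking expectations in~\eqref{eq:line} bounds the downward bias of $\hat D_t$ by the bias of one ordinary importance sampling estimate at time zero.
The latter decays with $t$ under the following condition, which is Assumption~5 of CD.

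\begin{assumption}[Geometric ergodicity]\label{ass:geometric}
There are $V:\mathcal X\to[1,\infty)$ with $\pi(V)<\infty$, $C<\infty$ and $\rho\in[0,1)$ such that $|K^t\varphi-\pi(\varphi)|\le C\rho^tV$ whenever $t\ge0$ and $|\varphi|\le V$.
\end{assumption}

\begin{theorem}[Bias of the bound]\label{thm:finite}
Let Assumption~\ref{ass:geometric} hold, suppose that $0<L_1\le\dd\gamma/\dd\mu_0\le L_2<\infty$, and put $\kappa=L_2/L_1$.
For all $N$ and $t$,
\[
D_f(\pi\|\mu_t)\le\E\hat D_t+C\pi(V)\frac{\rho^t}{M}\,\kappa^2(\kappa-1)\sup_{[\kappa^{-1},\kappa]}|f'|.
\]
For the total variation distance, $f(v)=|v-1|/2$ and the supremum equals $1/2$.
\end{theorem}

\subsection{Convergence of the weights in time}
Now fix $N$.
Define the centred weights $u_t\in\mathbb R^M$ and the centred pair totals $s_t\in\mathbb R^N$ by
\[
u_t^m=W_t^m-\frac1M,
\qquad
s_t^n=u_t^n+u_t^{N+A_t^n}.
\]
The quantity $\|u_t\|^2$ need not contract in one step.
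If all partners carry equal weights, no meeting changes it, however much the pairs differ from one another.
In that situation the progress is made by the exchange step, and it shows in $s_t$.
We therefore set
\[
\Lambda_t=\|u_t\|^2+\|s_t\|^2,
\qquad
q_t=\min_{1\le n\le N}p\bigl(X_t^n,X_t^{N+A_t^n}\bigr).
\]
Both $u_t$ and $s_t$ are obtained by centring a probability vector, so $\Lambda_t\le2$.

\begin{lemma}[One-step contraction]\label{lem:contraction}
For every coupling $\bar K$ and every $t$, we have $\Lambda_{t+1}\le\Lambda_t$ and
\[
\E[\Lambda_{t+1}\mid\F_t]\le\Bigl(1-\frac{q_t^2}{3}\Bigr)\Lambda_t.
\]
\end{lemma}

It remains to prevent $q_t$ from being small too often.

\begin{assumption}[Local coupling]\label{ass:local}
For every compact $\mathcal C\subset\mathcal X$, the function $p$ is bounded away from zero on $\mathcal C\times\mathcal C$.
\end{assumption}

This holds when $p$ is positive and continuous, which is Assumption~7 of CD.
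Their Assumptions~6 and~8, on ergodicity and on coupling times, will not be used.

\begin{theorem}[Almost sure convergence]\label{thm:as}
Under Assumption~\ref{ass:local}, as $t\to\infty$, the vector $W_t$ converges to $(1/M,\dots,1/M)$ almost surely and in mean square.
Moreover $\hat D_t\to0$ almost surely, and also in $L^1$ if $f$ has a finite limit at $0$.
\end{theorem}

\begin{assumption}[Uniform coupling]\label{ass:uniform}
There is $p_c>0$ such that $p(x,y)\ge p_c$ for all $x,y$.
\end{assumption}

\begin{theorem}[Exponential convergence]\label{thm:rate}
Under Assumption~\ref{ass:uniform}, for all $N$ and $t$,
\[
\E\,\|W_t-(1/M,\dots,1/M)\|^2\le2\,(1-p_c^2/3)^t.
\]
\end{theorem}

\begin{remark}
Under the same assumption, CD Theorem~4.11 gives the bound $\mathcal O\{(1-p_c^3/2)^{t/2}\}$.
Ours implies it, since $(1-p_c^2/3)^2\le1-5p_c^2/9<1-p_c^3/2$.
\end{remark}

\section{Discussion}\label{sec:discussion}

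\subsection{Summary}
The guarantees for weight harmonization rest on two exact identities.
Averaging does not alter the weighted empirical measure, by~\eqref{eq:conserve}, and exchanging partners averages the pair totals, by~\eqref{eq:recursion}.

The second identity allows one argument to serve for both Theorems~\ref{thm:as} and~\ref{thm:rate}.
A two-step estimate involves the meeting probabilities at the intermediate time, which depend on the outcome of the first step.
The factor in Lemma~\ref{lem:contraction} depends only on the present state, so it is easy to use without a uniform lower bound on $p$.
There is no need to determine which pairs recur, or to study products of projections.

The first identity, combined with truncation, replaces the propagation of higher moments and of density bounds in CD.
Combined with~\eqref{eq:line}, it also gives Theorem~\ref{thm:finite} without their intermediate divergence (CD Proposition~4.7) or their second-order expansion of the inverse normalizing sum.

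\subsection{A rate without uniform coupling}
In their Section~6.1, CD suggest that exponential convergence should persist under conditions more realistic than Assumption~\ref{ass:uniform}.
Lemma~\ref{lem:contraction} gives one such result when combined with the weighting device of \citet{hairer}.
Nothing above depends on it.

\begin{proposition}\label{prop:drift}
Let $G:\mathcal X\to[0,\infty)$ satisfy $\mu_0(G)<\infty$ and $KG\le\lambda G+b$ for some $\lambda\in(0,1)$ and $b>0$.
Suppose that $p$ is bounded away from zero on $\{G\le\ell\}^2$ for every $\ell$.
Then, for each $N$, there is $\theta<1$ such that $\E\|u_t\|^2=\mathcal O(\theta^t)$.
\end{proposition}

With $G(x)=\|x\|^2$, this covers the maximally coupled Gaussian autoregression of CD Section~5.1, for which Assumption~\ref{ass:uniform} fails.
Our $\theta$ depends on $N$, because $q_t$ is a minimum over all pairs.
We do not obtain a rate that is uniform in $N$ in this setting.

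\clearpage
\appendix
\begin{center}
{\Large\bfseries Supplementary material}
\end{center}

\section{Proof of Theorem~\ref{thm:consistency} (Consistency)}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Two weights are averaged only when their chains occupy the same point, so
\begin{equation}\label{eq:conserve}
\Gamma_{t+1}(g,\varphi)=\frac1M\sum_{m=1}^Mg_t^m\varphi(X_{t+1}^m).
\end{equation}
Given $\F_t$, the right-hand side has mean $\Gamma_t(g,K\varphi)$.
This holds for any $\varphi$ with values in $[0,\infty]$, and iterating it proves the first claim.

Let $g,\varphi\le k$.
Given $\F_t$, the right-hand side of~\eqref{eq:conserve} is an average of $N$ independent terms, one for each pair, with values in $[0,k^2]$.
By the law of total variance,
\[
\Var\Gamma_{t+1}(g,\varphi)\le\Var\Gamma_t(g,K\varphi)+k^4/N.
\]
We have $0\le K\varphi\le k$, and the variance at time $0$ is at most $k^4/M$ by independence.
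The second claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Let $g,\varphi\ge0$ satisfy $\mu_0(gK^t\varphi)<\infty$.
Put $Y=\Gamma_t(g,\varphi)$ and $Y_k=\Gamma_t(g\wedge k,\varphi\wedge k)$, so that $Y_k\le Y$.
By the triangle inequality and Lemma~\ref{lem:moments},
\[
\E|Y-\E Y|\le2(\E Y-\E Y_k)+k^2\sqrt{(t+1)/N}.
\]
The mean $\E Y_k=\mu_0\{(g\wedge k)K^t(\varphi\wedge k)\}$ does not depend on $N$, and it increases to $\E Y$ by monotone convergence.
Letting $N\to\infty$ and then $k\to\infty$ shows that $\Gamma_t(g,\varphi)\to\mu_0(gK^t\varphi)$ in $L^1$.
This limit is $\mu_t(\varphi)$ for $g=1$, and $\pi(K^t\varphi)=\pi(\varphi)$ for $g=\psi_0$.
In particular $\Gamma_0(\psi_0,1)\to1$.
To conclude, split a general $\varphi$ into its positive and negative parts and use~\eqref{eq:special}.
\end{proof}

\section{Proofs of the divergence bounds}

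\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
For $r=\psi$, the right-hand side of~\eqref{eq:line} converges in probability to $\mu\{f(\psi)\}-\mu\{\psi f'(\psi)\}+\pi\{f'(\psi)\}$, and the last two terms cancel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Subtracting $f'(1)(v-1)$ from $f(v)$ changes neither $D_f$ nor $\hat D_t$.
We may thus assume that $f'(1)=0$, and then $f\ge0$.
For $k\ge1$, take $r=(\psi_t\vee k^{-1})\wedge k$.
Since $r$ lies between $1$ and $\psi_t$ and $f'$ is nondecreasing, $f'(r)(\psi_t-r)\ge0$.
The functions in~\eqref{eq:line} are now bounded.
By Theorem~\ref{thm:consistency}, its right-hand side converges in probability to
\[
\mu_t\{f(r)+f'(r)(\psi_t-r)\}\ \ge\ \int_{\{k^{-1}\le\psi_t\le k\}}f(\psi_t)\,\dd\mu_t.
\]
The last integral increases to $D_f(\pi\|\mu_t)$ as $k\to\infty$.
Choosing $k$ so that it exceeds $a$ proves the theorem.
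\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Since $Z\in[L_1,L_2]$, we have $\kappa^{-1}\mu_0\le\pi\le\kappa\mu_0$.
Applying $K^t$ shows that $\psi_t$ may be taken with values in $[\kappa^{-1},\kappa]$.
Let $c=\sup_{[\kappa^{-1},\kappa]}|f'|$, $\varphi=f'(\psi_t)$ and $h=K^t\varphi-\pi(\varphi)$.
Then $\pi(h)=0$, and $|h|\le cC\rho^tV$ by Assumption~\ref{ass:geometric}.

Take $r=\psi_t$ in~\eqref{eq:line}.
By Lemma~\ref{lem:moments}, linearity and~\eqref{eq:special}, the two terms on the right have means $D_f(\pi\|\mu_t)-\pi(\varphi)$ and $\E\sum_mW_0^mK^t\varphi(X_0^m)$.
Write $\xi_m=\psi_0(X_0^m)$ and $\bar\xi=M^{-1}\sum_m\xi_m$.
The initial draws are exchangeable, so
\[
\E\hat D_t-D_f(\pi\|\mu_t)\ \ge\ \E\sum_{m=1}^MW_0^mh(X_0^m)=\E\bigl[\xi_1h(X_0^1)/\bar\xi\,\bigr].
\]
Let $\tilde\xi=M^{-1}(1+\xi_2+\dots+\xi_M)$.
It is independent of $X_0^1$, so $\E[\xi_1h(X_0^1)/\tilde\xi\,]=\pi(h)\,\E[1/\tilde\xi\,]=0$.
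Both $\bar\xi$ and $\tilde\xi$ are at least $\kappa^{-1}$, and they differ by $|\xi_1-1|/M\le(\kappa-1)/M$.
Hence
\[
\Bigl|\E\bigl[\xi_1h(X_0^1)/\bar\xi\,\bigr]\Bigr|
=\Bigl|\E\bigl[\xi_1h(X_0^1)\,(1/\bar\xi-1/\tilde\xi\,)\bigr]\Bigr|
\le\frac{\kappa^2(\kappa-1)}{M}\,\pi(|h|),
\]
and $\pi(|h|)\le cC\rho^t\pi(V)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:as} and~\ref{thm:rate} (Convergence in time)}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Let $\sigma$ be the permutation drawn between times $t$ and $t+1$.
We claim that
\begin{equation}\label{eq:recursion}
s_{t+1}^n=\tfrac12\bigl(s_t^n+s_t^{\sigma(n)}\bigr),\qquad n=1,\dots,N.
\end{equation}
If $n\notin C_{t+1}$, then $\sigma(n)=n$, and pair $n$ keeps its members and their weights.
If $n\in C_{t+1}$, then $\sigma(n)\in C_{t+1}$ too.
After averaging, chain $n$ has centred weight $s_t^n/2$, and its new partner, which comes from pair $\sigma(n)$, has centred weight $s_t^{\sigma(n)}/2$.
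This proves~\eqref{eq:recursion}.

Let $d_t^n=u_t^n-u_t^{N+A_t^n}$, so that $\|s_t\|^2+\|d_t\|^2=2\|u_t\|^2$.
In particular $\Lambda_t\le3\|u_t\|^2$.
Apply the identity $\{(x+y)/2\}^2=(x^2+y^2)/2-(x-y)^2/4$ to the averaging step and to~\eqref{eq:recursion}.
As $\sigma$ is a bijection, we get
\begin{equation}\label{eq:drops}
\|u_t\|^2-\|u_{t+1}\|^2=\frac12\sum_{n\in C_{t+1}}(d_t^n)^2,
\qquad
\|s_t\|^2-\|s_{t+1}\|^2=\frac14\sum_{n=1}^N\bigl(s_t^n-s_t^{\sigma(n)}\bigr)^2.
\end{equation}
Thus $\Lambda_{t+1}\le\Lambda_t$.

Given $\F_t$, the pairs meet independently, each with probability at least $q_t$.
Given also $C_{t+1}$, for distinct $i,j\in C_{t+1}$, symmetry shows that $\sigma(i)=j$ with probability $1/|C_{t+1}|$ for a permutation and $1/(|C_{t+1}|-1)$ for a derangement.
Therefore $\Prob\{\sigma(i)=j\mid\F_t\}\ge q_t^2/N$ for all $i\ne j$.
Since $\sum_ns_t^n=0$, we also have $\sum_{i,j}(s_t^i-s_t^j)^2=2N\|s_t\|^2$.
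Taking conditional expectations in~\eqref{eq:drops} now gives
\begin{align*}
\E[\Lambda_t-\Lambda_{t+1}\mid\F_t]
&\ge\frac{q_t}{2}\|d_t\|^2+\frac{q_t^2}{4N}\sum_{i,j=1}^N(s_t^i-s_t^j)^2\\
&\ge\frac{q_t^2}{2}\bigl(\|d_t\|^2+\|s_t\|^2\bigr)
=q_t^2\|u_t\|^2\ge\frac{q_t^2}{3}\Lambda_t.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
The sequence $\E\Lambda_t$ is nonincreasing and nonnegative, so it converges.
By Lemma~\ref{lem:contraction}, $\E[q_t^2\Lambda_t]\le3(\E\Lambda_t-\E\Lambda_{t+1})\to0$.
Let $\mathcal C$ be compact, with $p\ge\nu>0$ on $\mathcal C\times\mathcal C$.
Then $q_t\ge\nu$ unless some chain lies outside $\mathcal C$, which has probability at most $M\mu_t(\mathcal C^c)$.
Since $\Lambda_t\le2$,
\[
\E\Lambda_t\le\nu^{-2}\,\E[q_t^2\Lambda_t]+2M\mu_t(\mathcal C^c).
\]
For $\delta>0$, we have $\mu_0\le\pi/\delta$ on the set $\{\psi_0\ge\delta\}$.
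As $\pi K^t=\pi$, it follows that $\mu_t(\mathcal C^c)\le\mu_0(\psi_0<\delta)+\pi(\mathcal C^c)/\delta$ for all $t$.
Hence
\[
\lim_{t\to\infty}\E\Lambda_t\le2M\{\mu_0(\psi_0<\delta)+\pi(\mathcal C^c)/\delta\}.
\]
We have $\psi_0>0$, and $\pi$ is tight because $\mathcal X$ is Polish.
Choosing first $\delta$ and then $\mathcal C$ makes the right-hand side arbitrarily small.
Thus $\E\Lambda_t\to0$.
Since $\Lambda_t$ is nonincreasing, it also tends to $0$ almost surely.

The claims about $W_t$ follow from $\|u_t\|^2\le\Lambda_t$.
The function $f$ is continuous at $1$ with $f(1)=0$, so $\hat D_t\to0$ almost surely.
If $f$ has a finite limit at $0$, it is bounded on $(0,M]$, and bounded convergence gives $\E|\hat D_t|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Here $q_t\ge p_c$ for all $t$, so Lemma~\ref{lem:contraction} gives
\[
\E\|u_t\|^2\le\E\Lambda_t\le(1-p_c^2/3)^t\,\E\Lambda_0\le2\,(1-p_c^2/3)^t.\qedhere
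\]
\end{proof}

\section{Proof of Proposition~\ref{prop:drift} (Rate under a drift condition)}

\begin{proof}
Let $U_t=M^{-1}\sum_mG(X_t^m)$ and $R=2b/(1-\lambda)$.
Choose $\nu\in(0,1]$ with $p\ge\nu$ on $\{G\le MR\}^2$.
Set $\beta=\nu^2/(6b)$ and $\theta=1-\beta b/(1+\beta R)$, so that $\max(\lambda,1-\beta b)\le\theta<1$.
Both parts of Lemma~\ref{lem:contraction} and the drift condition give
\[
\E[\Lambda_{t+1}(1+\beta U_{t+1})\mid\F_t]\le\Lambda_tB_t,
\qquad
B_t=1-q_t^2/3+\beta(\lambda U_t+b).
\]
If $U_t\le R$, every chain lies in $\{G\le MR\}$, so $q_t\ge\nu$ and $B_t\le1-\beta b+\lambda\beta U_t\le\theta(1+\beta U_t)$.
If $U_t>R$, then $b\le(1-\lambda)U_t/2$, so
\[
\frac{B_t}{1+\beta U_t}\le1-\frac{1-\lambda}{2}\,\frac{\beta U_t}{1+\beta U_t}
\le1-\frac{1-\lambda}{2}\,\frac{\beta R}{1+\beta R}=\theta.
\]
Thus $\E[\Lambda_t(1+\beta U_t)]$ shrinks by a factor $\theta$ at each step, and $\E\|u_t\|^2\le2\{1+\beta\mu_0(G)\}\,\theta^t$.
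\end{proof}

\end{document}
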